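\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\hT}{\widehat{\mathbf{\Theta}}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Screening Rule for\\ Fused Multiple Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the fused multiple graphical lasso, which estimates an ordered family of sparse Gaussian graphical models. Yang, Lu, Shen, Wonka and Ye proved that its solution is block diagonal exactly when the sample covariances between blocks satisfy a list of inequalities, one for each run of consecutive graphs. Their proof combines subgradient conditions, linear programming duality, and a classification of the extreme rays of a family of cones. We prove the same theorem without any of these tools. One explicit formula, a minimum of $K+1$ numbers for $K$ graphs, replaces the polyhedral analysis. One identity for the objective function then gives both necessity and sufficiency. The argument is self-contained, including the existence of the solution.
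\end{abstract}

\section{Introduction}
A Gaussian graphical model records conditional independence through the zeros of a precision matrix. The graphical lasso \cite{banerjee,friedman,yuan} estimates this matrix by $\ell_1$-penalized maximum likelihood, which is expensive when there are many variables. Witten et al.~\cite{witten} and Mazumder and Hastie~\cite{mazumder} found that the connected components of the estimated graph can be read from the sample covariance matrix in advance. Each component can then be fitted separately.

Several authors have obtained such screening rules for the joint estimation of $K$ graphs. Danaher et al.~\cite{danaher} gave an exact rule for the fused penalty with $K=2$. Yang et al.~\cite{yang} settled the case of arbitrary $K$ with sequential fusion, a model they named the fused multiple graphical lasso (FMGL). They reduce the optimality conditions to a linear system, dualize it, cut the dual space into polyhedral cones, and find the extreme rays of the cones by a four-case count of active constraints. Zhu et al.~\cite{zhu} gave a necessary and sufficient partition rule for a related estimator. In 2026, Wang et al.~\cite{wang} treated pairwise fusion, again by duality and extreme rays. Vu~\cite{vu} explained exact thresholding for a broad class of $\ell_1$-penalized estimators through sign symmetry.

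Our contribution is an elementary proof of the theorem of Yang et al.\ under their original hypotheses. The main observation is that their inequalities say exactly that a sequence with increments bounded by the $\ell_1$ parameter fits in a tube around the partial sums of the covariances. Such a sequence can be written down in one line.

The ingredients have classical sources. The formula for the sequence is the one used to extend Lipschitz functions, due to McShane~\cite{mcshane}. The tube around partial sums comes from the taut string method \cite{davies}, and interval inequalities serve as optimality conditions for total variation penalties in \cite{duembgen}. Our identity for the objective contains a standard proof of Fischer's determinant inequality \cite[Section~7.8]{horn}. Ranciati and Roverato~\cite[Proposition~4.3]{ranciati} have already compared a precision matrix with its block diagonal part to obtain a sufficient condition in a fused model for paired data. What we add is the use of McShane's formula to remove the difficult step of \cite{yang}, and the resulting short proof of the full equivalence. We have not seen this argument elsewhere. None of the results just cited is assumed below.

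\subsection{Notation}
Bold letters denote real symmetric $p\times p$ matrices or $K$-tuples of them, and $\bI$ is the identity matrix. For a tuple $\bX=(\bX^{(1)},\dots,\bX^{(K)})$, we write $\bX\succ0$ if every $\bX^{(k)}$ is positive definite. The entries in position $(i,j)$ form the vector $\bX_{ij}=(\bX^{(1)}_{ij},\dots,\bX^{(K)}_{ij})^T\in\R^K$. The eigenvalues of a tuple are the $Kp$ eigenvalues of its matrices, listed with multiplicity.

Section~\ref{sec:model} recalls the model and shows that it has a solution. Section~\ref{sec:screen} states and proves the screening theorem, and Section~\ref{sec:concl} contains closing remarks.

\section{The fused multiple graphical lasso model}\label{sec:model}
As in \cite{yang}, let $K\ge2$, let $\lambda_1,\lambda_2>0$, and let the sample covariance matrices $\bS^{(1)},\dots,\bS^{(K)}$ be positive semidefinite with positive diagonal entries. They may be singular. FMGL is the problem
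\begin{equation}\label{eq:fmgl}
\min_{\bT\succ0}\ F(\bT):=\sum_{k=1}^K\Big(-\log\det\bT^{(k)}+\tr(\bS^{(k)}\bT^{(k)})\Big)+\sum_{i\ne j}\rho(\bT_{ij}),
\end{equation}
where
\[
\rho(y)=\lambda_1\sum_{k=1}^K|y_k|+\lambda_2\sum_{k=1}^{K-1}|y_k-y_{k+1}|,\qquad y\in\R^K.
\]
The next result is Theorem~2.1 of \cite{yang}, where it is derived by semidefinite duality. A direct estimate is enough.

\begin{theorem}\label{thm:exist}
Problem \eqref{eq:fmgl} has exactly one minimizer $\hT$.
\end{theorem}

\begin{proof}
Choose $\varepsilon\in(0,1]$ with $\varepsilon|\bS^{(k)}_{ij}|\le\lambda_1$ for all $i,j,k$, and let $\delta=\varepsilon\min_{i,k}\bS^{(k)}_{ii}>0$. For $\bT\succ0$ we have $\tr(\bS^{(k)}\bT^{(k)})\ge0$, so
\[
\tr(\bS^{(k)}\bT^{(k)})\ \ge\ \varepsilon\tr(\bS^{(k)}\bT^{(k)})\ \ge\ \delta\tr\bT^{(k)}-\lambda_1\sum_{i\ne j}|\bT^{(k)}_{ij}|.
\]
Hence $F(\bT)\ge\sum_\theta(\delta\theta-\log\theta)$, where $\theta$ runs over the eigenvalues of $\bT$. The function $\delta\theta-\log\theta$ is bounded below and tends to $+\infty$ at both ends of $(0,\infty)$. On any nonempty sublevel set of $F$, the eigenvalues therefore stay in a compact subinterval of $(0,\infty)$. Since $F$ is continuous, it attains its minimum. Strict convexity of $-\log\det$ gives uniqueness.
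\end{proof}

\section{The screening rule and its proof}\label{sec:screen}
Fix a partition $C_1,\dots,C_L$ of $\{1,\dots,p\}$. Call an ordered pair $(i,j)$ a \emph{cross pair} if $i$ and $j$ lie in different parts. A tuple $\bX$ is \emph{block diagonal} if $\bX_{ij}=0$ for every cross pair. The following is the main theorem of Yang et al.~\cite[Theorem~3.2]{yang}.

\begin{theorem}\label{thm:main}
The solution $\hT$ of \eqref{eq:fmgl} is block diagonal with blocks $C_1,\dots,C_L$ if and only if, for every cross pair $(i,j)$ and every $t=1,\dots,K-1$,
\begin{equation}\label{eq:four}
\left\{
\begin{array}{l}
|\sum_{k=1}^{t}\bS^{(k)}_{ij}|\le t\lambda_1+\lambda_2,\\[4pt]
|\sum_{k=r}^{r+t-1}\bS^{(k)}_{ij}|\le t\lambda_1+2\lambda_2,\quad 2\le r\le K-t,\\[4pt]
|\sum_{k=K-t+1}^{K}\bS^{(k)}_{ij}|\le t\lambda_1+\lambda_2,\\[4pt]
|\sum_{k=1}^{K}\bS^{(k)}_{ij}|\le K\lambda_1.
\end{array}\right.
\end{equation}
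\end{theorem}

The screening rule of \cite{yang} follows. Join $i\neq j$ by an edge whenever one of the inequalities \eqref{eq:four} fails. The connected components of this graph form the finest partition for which $\hT$ is block diagonal. On block diagonal tuples $F$ is a sum over the blocks, so \eqref{eq:fmgl} can be solved one component at a time.

For the proof, it is convenient to merge the four lines of \eqref{eq:four}. Put
\[
c_0=c_K=0,\qquad c_1=\dots=c_{K-1}=\lambda_2.
\]
Then \eqref{eq:four} says that $x=\bS_{ij}$ satisfies
\begin{equation}\label{eq:interval}
|x_{a+1}+\dots+x_b|\ \le\ \lambda_1(b-a)+c_a+c_b\qquad(0\le a<b\le K).
\end{equation}
Indeed, its four lines are the cases $(a,b)=(0,t)$, $(r-1,r+t-1)$, $(K-t,K)$ and $(0,K)$. We need two lemmas, one about the penalty and one about the objective.

\begin{lemma}\label{lem:tube}
If $x\in\R^K$ satisfies \eqref{eq:interval}, then $|x^Ty|\le\rho(y)$ for all $y\in\R^K$.
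\end{lemma}

\begin{proof}
Let $s_0=0$ and $s_k=x_1+\dots+x_k$. For $k=0,\dots,K$, define
\begin{equation}\label{eq:z}
z_k=\min_{0\le a\le K}\big(s_a+c_a+\lambda_1|k-a|\big),\qquad e_k=s_k-z_k.
\end{equation}
Each term of the minimum changes by at most $\lambda_1$ when $k$ changes by one, so $|z_k-z_{k-1}|\le\lambda_1$. The term $a=k$ equals $s_k+c_k$, and every other term is at least $s_k-c_k$ by \eqref{eq:interval}. Thus $|e_k|\le c_k$, and in particular $e_0=e_K=0$. Since $x_k=(z_k-z_{k-1})+(e_k-e_{k-1})$, summation by parts gives
\[
|x^Ty|=\Big|\sum_{k=1}^K(z_k-z_{k-1})\,y_k+\sum_{k=1}^{K-1}e_k\,(y_k-y_{k+1})\Big|\le\rho(y).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:identity}
Let $\bB\succ0$ be block diagonal, let $\bD$ vanish outside the cross pairs, and suppose that $\bB+\bD\succ0$. Put $\bM^{(k)}=(\bB^{(k)})^{-1/2}\bD^{(k)}(\bB^{(k)})^{-1/2}$. Then the eigenvalues $\mu$ of $\bM$ exceed $-1$, and
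\begin{equation}\label{eq:identity}
F(\bB+\bD)-F(\bB)=\sum_{\mu}\big(\mu-\log(1+\mu)\big)+\sum_{(i,j)\ \mathrm{cross}}\big(\bS_{ij}^T\bD_{ij}+\rho(\bD_{ij})\big).
\end{equation}
\end{lemma}

\begin{proof}
As $\bB$ and $\bD$ have disjoint supports, the second sum is the change in the trace and penalty terms of $F$. The factorization $\bB^{(k)}+\bD^{(k)}=(\bB^{(k)})^{1/2}(\bI+\bM^{(k)})(\bB^{(k)})^{1/2}$ shows that $\mu>-1$ and that the determinant terms change by $-\sum_\mu\log(1+\mu)$. Finally, $(\bB^{(k)})^{-1}$ is block diagonal, so $\sum_\mu\mu=\sum_k\tr\big((\bB^{(k)})^{-1}\bD^{(k)}\big)=0$.
\end{proof}

Both directions of the theorem can be read from \eqref{eq:identity}. Necessity holds because its first sum is of second order, and sufficiency because that sum is positive unless $\bD=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Necessity:} Let $\hT$ be block diagonal. Fix a cross pair $(i,j)$ and $0\le a<b\le K$. Let $u\in\R^K$ be the indicator vector of $\{a+1,\dots,b\}$, so that $\rho(u)=\lambda_1(b-a)+c_a+c_b$. Take $\bB=\hT$, and let $\bD_{ij}=\bD_{ji}=\tau u$, with all other entries of $\bD$ zero. For small $|\tau|$ we have $\bB+\bD\succ0$, and the eigenvalues $\mu$ are proportional to $\tau$. Optimality of $\hT$ and \eqref{eq:identity} give
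\[
0\ \le\ O(\tau^2)+2\tau\,\bS_{ij}^Tu+2|\tau|\,\rho(u).
\]
Divide by $2|\tau|$ and let $\tau\to0$ from each side. The result is $|\bS_{ij}^Tu|\le\rho(u)$, which is \eqref{eq:interval}.

\textbf{Sufficiency:} Let $\bS_{ij}$ satisfy \eqref{eq:interval} for every cross pair. Write $\hT=\bB+\bD$, where $\bD$ holds the entries at cross pairs and $\bB$ holds the rest. Principal submatrices of a positive definite matrix are positive definite, so $\bB\succ0$. The left side of \eqref{eq:identity} is at most zero by optimality of $\hT$. The second sum on the right is nonnegative by Lemma~\ref{lem:tube}, and $\mu-\log(1+\mu)>0$ for $\mu\ne0$. Hence every $\mu$ is zero. The symmetric matrices $\bM^{(k)}$ therefore vanish, so $\bD=0$ and $\hT=\bB$.
\end{proof}

\subsection{Comparison with other arguments}
Lemmas~3.3--3.6 of \cite{yang} serve to show that \eqref{eq:interval} is equivalent to the solvability of
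\[
x_k+\lambda_1\gamma_k+\lambda_2(v_k-v_{k-1})=0,\qquad|\gamma_k|\le1,\quad|v_k|\le1\qquad(1\le k\le K),
\]
with $v_0=v_K=0$. They rely on Minkowski's resolution theorem and on strong duality, and they do not exhibit a solution. Formula \eqref{eq:z} exhibits one, namely $\gamma_k=(z_{k-1}-z_k)/\lambda_1$ and $v_k=-e_k/\lambda_2$. The proof of Lemma~\ref{lem:tube} thus contains the whole difficult direction of those four lemmas. Identity \eqref{eq:identity} also removes the need for subgradient conditions, and for assembling a candidate solution from the block subproblems.

General theory offers two other ways to shorten the original proof. One can view the system above as a network flow and quote Gale's feasibility theorem \cite{gale}. One can also view the fused penalty as the Lov\'asz extension of a cut function \cite{bach}, split $y$ into positive and negative parts, and integrate over the level sets of each. Both routes first produce inequalities indexed by all subsets of $\{1,\dots,K\}$, which must then be reduced to intervals. Formula \eqref{eq:z} uses the interval inequalities as they stand, with no feasibility theorem and no decomposition of $y$. In exchange, it is specific to sequential fusion, while those two routes apply to any fusion graph.

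\section{Conclusion}\label{sec:concl}
We have proved the necessary and sufficient condition of Yang et al.\ for any number of graphs and blocks, using one explicit minimum, summation by parts, and the behavior of $\mu-\log(1+\mu)$. The proof never uses that $c_1,\dots,c_{K-1}$ are equal. If $|y_k-y_{k+1}|$ carries its own weight $c_k\ge0$ in $\rho$, as is natural for unevenly spaced time points, the same argument shows that \eqref{eq:interval} is the exact screening condition.

\end{document}
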